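\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The ordering cones for which the Minty vector variational inequality characterizes weak minimality}
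\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each closed convex cone with nonempty interior in a Fr\'echet space, we decide whether the Minty vector variational inequality characterizes the weak minimizers of functions with pseudoconvex scalarizations. It does if and only if the completion of the space in the order unit norm has the Radon--Nikod\'ym property and the cone has a bounded base there. Equivalently, Lebesgue's differentiation theorem holds for increasing curves. The proof yields an analogue of James' theorem for the Radon--Nikod\'ym property, which requires no renorming.\\
As an application, in a reflexive space with a normal cone the pseudoconcavity assumption of Crespi, Rocca and Schrage can be dropped exactly when the cone has a bounded base. In particular, it cannot always be dropped in Hilbert space.
\end{abstract}

\section{Introduction}

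A solution of a scalar Minty variational inequality of differential type is a global minimizer of the primitive function. This fact is known as the Minty variational principle, see \cite{Minty}, \cite{CGR04}.

For a vector function $f$ and an ordering cone $C$, the inequality reads
\begin{equation}\label{eq:Gia}
\forall x:\quad f'(x,x_0-x)\notin\Int C ,
\end{equation}
and the expected conclusion is that $x_0$ is a weak minimizer. Giannessi \cite{Giannessi} observed that some convexity is now needed. For differentiable pseudoconvex functions and the Pareto cone the principle is proved in \cite{YYT}. Crespi, Ginchev and Rocca \cite{CGR08} extended it to nondifferentiable functions with pseudoconvex scalarizations and to arbitrary ordering cones, in finite dimensions.

Infinite dimensional image spaces have been treated by means of set optimization, compare \cite{CHS}, \cite{CS}, \cite{CRS}. For weak minimizers, \cite{CS} deals with convex functions and leaves the nonconvex case open. Crespi, Rocca and Schrage \cite[Theorem 3.1, Corollary 3.4]{CRS} prove the principle in any locally convex space, provided the scalarizations are pseudoconvex \emph{and pseudoconcave}. They point out that, compared with \cite{CGR08}, the larger class of spaces comes with a stronger convexity assumption. One is left to ask in which ordered spaces pseudoconvexity alone is enough.

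In this paper we answer that question for the vector inequality and for every individual cone $C$ with nonempty interior in a Fr\'echet space $Y$. Let $Y_C$ be the completion of $Y$ in the order unit norm. We prove that the principle holds if and only if $C$ has a bounded base in $Y_C$ and $Y_C$ has the Radon--Nikod\'ym property (RNP). If either condition fails, there is a continuous function on $[0,1]$ with strictly decreasing pseudoconvex scalarizations whose worst point, $x_0=0$, solves the Minty inequality. For the more demanding scalarized inequality of \cite{CRS}, we show that a bounded base is still necessary whenever $Y_C$ does not contain $c_0$.

The two conditions have appeared before as sufficient conditions in another problem. Borwein, Burke and Lewis \cite{BBL} asked about the differentiability of cone-monotone operators, and Duda \cite[Corollary 5.4]{Duda} proved that they are differentiable almost everywhere if the target has the RNP and a well-based cone. For lattices, Grosse-Erdmann \cite{GE} had determined when Lebesgue's theorem holds. The sufficiency part of our theorem follows quickly from Duda's result.

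The contribution of this paper is the necessity part, which meets two difficulties. First, the cone is given and cannot be adapted to a counterexample. We therefore prove that every Banach space without the RNP, in its given norm, carries a bounded martingale whose limiting norm is almost surely attained by no functional. This parallels James' characterization of reflexivity \cite{James}. Second, martingales give information almost everywhere, whereas pseudoconvexity and the variational inequality are required at every point.

The paper is organized as follows. Section \ref{sec:prel} fixes the setting. Section \ref{sec:main} contains the classification, its consequences for vector and set optimization, and the three constructions behind it. Section \ref{sec:concl} collects the resulting chain of optimality conditions. A technical lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prel}

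Let $X$ be a real vector space, $Y$ a real Fr\'echet space with a complete translation invariant metric $\dist$, and $C\neq Y$ a closed convex cone in $Y$ with $\Int C\neq\emptyset$. We write $y\le z$ if $z-y\in C$. A curve $g$ is \emph{increasing} if $s\le t$ implies $g(s)\le g(t)$. Fix $e\in\Int C$ and set
\begin{gather*}
W=\{w\in Y^*\mid w\ge 0\text{ on }C,\ w(e)=1\},\\
m(y)=\min_{w\in W}w(y),\qquad \|y\|_e=\max_{w\in W}|w(y)| .
\end{gather*}
The set $W$ is nonempty, convex and weak$^*$ compact, and $\|\cdot\|_e$ is a continuous seminorm. Moreover $C=\{m\ge0\}$ and $\Int C=\{m>0\}$.

Each $y\in Y$ defines a continuous function $w\mapsto w(y)$ on $W$. The Banach space $Y_C$ is the uniform closure of these functions. For $z\in Y_C$ we write $w(z)$ for the value of $z$ at $w$, so that $m$, $\|\cdot\|_e$ and $\le$ make sense in $Y_C$. When computing in $Y_C$, we identify an element of $Y$ with its image.

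\begin{definition}
The cone $C$ is \emph{well-based in $Y_C$} if there are $w_*\in W$ and $L>0$ such that
\begin{equation}\label{eq:base}
\forall y\in C:\quad \|y\|_e\le L\,w_*(y).
\end{equation}
\end{definition}

By density, \eqref{eq:base} then holds on the positive cone of $Y_C$, and it says that this cone has a closed bounded base. Another choice of $e$ rescales the elements of $W$ by factors bounded away from $0$ and $\infty$. Hence neither this definition nor the isomorphism class of $Y_C$ depends on $e$. If $Y$ is a Banach space and $C$ is normal, i.e.\ the order interval $[-e,e]$ is bounded, then $Y_C$ is $Y$ with an equivalent norm.

The lower Dini derivative of a scalar function is
\[
\vp^\downarrow(b,u)=\liminf_{s\downarrow0}\frac{\vp(b+su)-\vp(b)}s .
\]
A function $\vp:[0,1]\to\R$ is \emph{pseudoconvex} if $\vp(a)<\vp(b)$ implies $\vp^\downarrow(b,a-b)<0$. We write $D^+\vp$ and $D_-\vp$ for the upper right and the lower left Dini derivative.

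\begin{definition}
Let $S\subseteq X$ be star shaped at $x_0$, let $f:S\to Y$, and set $f_x(t)=f(x_0+t(x-x_0))$ for $x\in S$, $t\in[0,1]$. We call $f$ \emph{admissible} if, for all $x\in S$,
\[
\forall t\in[0,1]:\quad\liminf_{s\to t}m\big(f_x(s)-f_x(t)\big)\ge0
\]
and $w\circ f_x$ is pseudoconvex for all $w\in W$. The point $x_0$ is a \emph{weak minimizer} if
\begin{equation}\label{eq:wmin}\tag{$w$-$Min$}
\forall x\in S:\quad f(x_0)-f(x)\notin\Int C .
\end{equation}
\end{definition}

With $q_s(x)=\frac1s\big(f(x+s(x_0-x))-f(x)\big)$, we consider the inequalities
\begin{align}
\forall x\in S,\ \exists w\in W:&\quad (w\circ f)^\downarrow(x,x_0-x)\le0;\label{eq:mvi}\tag{$mvi$}\\
\forall x\in S:&\quad \inf_{w\in W}(w\circ f)^\downarrow(x,x_0-x)\le0;\label{eq:mvi0}\tag{$mvi_0$}\\
\forall x\in S:&\quad \liminf_{s\downarrow0}m(q_s(x))\le0.\label{eq:MVI}\tag{$MVI$}
\end{align}
The first is the scalarized inequality of \cite{CRS}. The last is the vector inequality: there are no $x$ and no $0$-neighborhood $U$ such that $q_s(x)+U\subseteq C$ for all small $s$. Clearly \eqref{eq:mvi} $\Rightarrow$ \eqref{eq:mvi0} $\Rightarrow$ \eqref{eq:MVI}. All three coincide with \eqref{eq:Gia} when the directional derivatives exist.

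\begin{lemma}\label{lem:mono}
If $\vp:[a,b]\to\R$ is lower semicontinuous and $\vp^\downarrow(t,1)<0$ for all $t\in[a,b)$, then $\vp$ is strictly decreasing.
\end{lemma}
\begin{proof}
On each compact subinterval $\vp$ attains its minimum, and it can do so only at the right endpoint.
\end{proof}

\begin{proposition}\label{prop:nec}
If $f$ is admissible, then \eqref{eq:wmin} implies \eqref{eq:mvi}.
\end{proposition}
\begin{proof}
Given $x\in S$, choose $w\in W$ such that $\vp=w\circ f_x$ satisfies $\vp(0)\le\vp(1)$. If the inequality is strict, then $\vp^\downarrow(1,-1)<0$. Otherwise consider the open set $\{\vp>\vp(1)\}$. By pseudoconvexity and Lemma \ref{lem:mono}, applied in both directions, $\vp$ is strictly decreasing and strictly increasing on each interval in this set. So the set is empty and $\vp^\downarrow(1,-1)\le0$.
\end{proof}

All trees below have a root, at level $0$, and each node has finitely many children. A node without children is a \emph{leaf}, and a \emph{branch} is an infinite path from the root. Consider a tree without leaves and a Borel probability on its compact space of branches that gives each node positive mass. Let $\F_n$ be generated by the nodes of level $n$. A uniformly bounded martingale for such a filtration is called a \emph{tree martingale}.

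We use the following standard facts, see \cite{DU}, \cite{Bourgin}, \cite[Chapter 5]{BL}. In a space with the RNP, curves of bounded variation are differentiable almost everywhere, and uniformly bounded martingales converge almost surely. Reflexive spaces and $\ell_1$ have the RNP, while $L^1[0,1]$ and spaces containing $c_0$ do not. The failure of the RNP passes to closed subspaces of finite codimension. Finally, a space without the RNP contains a bounded bush, that is, there are $\delta>0$ and a tree martingale $(H_n)$ with
\begin{equation}\label{eq:bush}
\|H_{n+1}-H_n\|\ge\delta\quad\text{everywhere, for all }n .
\end{equation}

For the rest of this section and in Subsections \ref{sub:base}--\ref{sub:curve}, we assume that $C$ is not a half-space. Then some $y\in Y$ is not constant on $W$. The vectors $c_0=y-m(y)e$ and $c_1=-y-m(-y)e$ lie in $C$, their sum is a positive multiple of $e$, and $w_i(c_i)=0$ for some $w_0,w_1\in W$. Put $\lambda=\frac12(w_0+w_1)\in W$. Then $\lambda(c_i)>0$, and after rescaling $c_0$ and $c_1$ we have
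\begin{equation}\label{eq:ci}
c_0+c_1\in\Int C,\qquad w_i(c_i)=0,\qquad\lambda(c_i)=1\qquad(i=0,1).
\end{equation}
We keep these objects fixed and set $B=\{y\in\Int C\mid\lambda(y)=1\}$.

\begin{definition}\label{def:split}
A \emph{splitting} of $v\in\Int C$ is a tree with a vector $v_\nu\in\Int C$ at each node $\nu$, such that the root carries $v$ and $v_\nu$ is the sum of the vectors at the children of $\nu$, unless $\nu$ is a leaf. The \emph{slope} of $\nu$ is $y_\nu=v_\nu/\lambda(v_\nu)\in B$. We denote by $\mu$ the measure on the maximal paths, finite or not, that gives mass $\lambda(v_\nu)$ to the paths through $\nu$.

A branch with slopes $y_0,y_1,\dots$ is \emph{critical} if
\begin{gather}
\forall w\in W:\quad\limsup_{n\to\infty}w(y_n)>0,\label{eq:P}\\
\inf_{w\in W}\ \limsup_{n\to\infty}w(y_{2n})=0,\label{eq:M}
\end{gather}
and \emph{exactly critical} if in addition the infimum is attained. The cone $C$ is \emph{(exactly) splittable} if, for all $v\in\Int C$ and $\eps>0$, some splitting of $v$ has a Borel set of (exactly) critical branches of measure greater than $\lambda(v)-\eps$.
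\end{definition}

\section{Main results}\label{sec:main}

\subsection{Minty variational principle}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every admissible $f$, \eqref{eq:MVI} implies \eqref{eq:wmin}.
\item[(b)] For every continuous admissible $f:[0,1]\to Y$ and $x_0=0$, \eqref{eq:mvi0} implies \eqref{eq:wmin}.
\item[(c)] Every increasing curve $g:[0,1]\to Y$ is differentiable almost everywhere as a curve in $Y_C$.
\item[(d)] $C$ is well-based in $Y_C$, and $Y_C$ has the Radon--Nikod\'ym property.
\end{enumerate}
Moreover, if $C$ is not well-based in $Y_C$ and $Y_C$ has no subspace isomorphic to $c_0$, then (b) fails even with \eqref{eq:mvi} in place of \eqref{eq:mvi0}.
\end{theorem}
\begin{proof}
(d) $\Rightarrow$ (c). This is Duda's argument \cite{Duda}: by \eqref{eq:base} an increasing curve has bounded variation in $Y_C$.

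(c) $\Rightarrow$ (a). Suppose $\beta=m(f(x_0)-f(x))>0$ for some $x\in S$. Choose $t_0\in(0,1)$ such that $m(f_x(t)-f_x(0))>-\beta$ on $[0,t_0]$. For $t\le t_0$ and $w\in W$ we get $w(f_x(1))<w(f_x(t))$, hence $(w\circ f_x)^\downarrow(t,1)<0$. By Lemma \ref{lem:mono}, $-f_x$ is increasing on $[0,t_0]$, so it has a derivative $z\in Y_C$ at some $t\in(0,t_0)$. Then $w(z)>0$ for all $w\in W$, and $m(z)>0$ by compactness. At $\bar x=x_0+t(x-x_0)$ the quotients $q_s(\bar x)$ converge to $tz$ in $Y_C$. Thus \eqref{eq:MVI} fails.

(a) $\Rightarrow$ (b) is immediate.

(b) $\Rightarrow$ (d). Suppose (d) fails. Then $C$ is not a half-space, and it is splittable by Propositions \ref{prop:base} and \ref{prop:rnp} below. By Proposition \ref{prop:curve} there is a continuous increasing $g:[0,1]\to Y$ such that
\begin{align}
&\forall w\in W:\quad D^+(w\circ g)(t)>0\label{eq:R}\tag{R}
\end{align}
holds at every $t\in[0,1)$, and
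\begin{align}
&\inf_{w\in W}D_-(w\circ g)(t)=0\label{eq:L}\tag{L}
\end{align}
holds at every $t\in(0,1]$. Let $f=-g$. By \eqref{eq:R}, each $\vp=w\circ f$ is strictly decreasing. If $\vp(a)<\vp(b)$, then $a>b$ and
\[
\vp^\downarrow(b,a-b)=-(a-b)\,D^+(w\circ g)(b)<0 .
\]
So $f$ is admissible. For $x>0$ we have $\vp^\downarrow(x,-x)=x\,D_-(w\circ g)(x)$, so $x_0=0$ solves \eqref{eq:mvi0} by \eqref{eq:L}. But $f(0)-f(1)\in\Int C$.

Under the assumptions of the last statement, $C$ is exactly splittable by Proposition \ref{prop:base}. Proposition \ref{prop:curve} then gives a curve for which the infimum in \eqref{eq:L} is always attained, so $x_0=0$ solves \eqref{eq:mvi}.
\end{proof}

\begin{remark}
The curve $g$ in this proof has no derivative $z\in Y_C$, not even a weak one, at any point of $(0,1)$. Indeed, $z$ would be a positive continuous function on $W$ with infimum $0$.
\end{remark}

For normal cones the theorem takes the following form.

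\begin{corollary}\label{cor:normal}
Let $Y$ be a Banach space and let $C$ be normal.
\begin{enumerate}
\item[(i)] If $Y$ fails the RNP, then neither \eqref{eq:MVI} nor \eqref{eq:mvi0} is a sufficient optimality condition for admissible functions, whatever the cone.
\item[(ii)] If $Y$ has the RNP, then each of \eqref{eq:mvi}, \eqref{eq:mvi0}, \eqref{eq:MVI} characterizes the weak minimizers of all admissible functions if and only if $C$ has a closed bounded base.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $Y_C=Y$, and a space with the RNP does not contain $c_0$. Apply Theorem \ref{thm:main} and Proposition \ref{prop:nec}.
\end{proof}

Part (ii) says precisely when, in such spaces, pseudoconcavity can be removed from \cite[Corollary 3.4]{CRS} for radially continuous functions.

\begin{example}\label{ex:vector}
(1) For the Lorentz cone $\{(z,r)\mid\|z\|\le r\}$ over a Banach space $Z$, statement (a) holds if and only if $Z$ has the RNP. It holds for $\ell_1$ and for $L^p$ with $1<p<\infty$. It fails for $L^1[0,1]$ and $c_0$.

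(2) Let $Y=\ell_p\times\R$ with $1\le p<\infty$, and $C=\{(z,r)\mid\|z^-\|_p\le r\}$, where $z^-$ is the negative part of $z$. This cone is normal. For $p=1$ it is well-based, since $\sum_kz_k+3r\ge\|z\|_1+r$ on $C$. For $p>1$ it is not, since it contains a weakly null sequence of unit vectors. So \eqref{eq:mvi} is a sufficient condition if and only if $p=1$. In particular, sufficiency fails for a normal cone in Hilbert space.

(3) Statement (a) fails for the pointwise order on $\ell_\infty$, $C[0,1]$, $C^\infty[0,1]$ and $H^1(0,1)$, and for the semidefinite order on the bounded self-adjoint operators on $\ell_2$. In each case $Y_C$ contains $c_0$.

(4) The assumption on $c_0$ in the last statement of Theorem \ref{thm:main} is needed. Let $Y$ be the space of convergent sequences with the pointwise order, which is not well-based. If $x_0$ is not a weak minimizer, consider $g=-f_x$ on $[0,t_0]$ as in the proof of (c) $\Rightarrow$ (a). At some $t\in(0,t_0)$ all coordinates $g_k$, $k\in\mathbb N\cup\{\infty\}$, have a positive derivative. Each $w\in W$ is a countable convex combination of coordinate functionals, so $D_-(w\circ g)(t)>0$. Thus \eqref{eq:mvi} is sufficient in this space, while \eqref{eq:mvi0} is not.
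\end{example}

For a set-valued function $F$, the inequality \eqref{eq:mvi} is stated in \cite{CRS} with the scalarizations $x\mapsto\inf w(F(x))$. The point $x_0$ is a weak minimizer of a compact valued $F$ if there are no $x$ and no $0$-neighborhood $U$ with $F(x_0)+U\subseteq F(x)+C$. In that setting, pseudoconcavity cannot be removed from \cite[Theorem 3.1]{CRS} for any cone other than a half-space.

\begin{example}
Identify the plane with basis $c_0,c_1$ with $\R^2$, and let $D$ be its closed unit disc. For $t\in[0,1]$ let
\[
F(t)=tD+\co\{(0,0),(\sin t,-\cos t)\}.
\]
This function is Hausdorff continuous with compact convex values. On the plane, the elements of $W$ are positive multiples of the functionals $(\cos\theta,\sin\theta)$, $\theta\in[0,\pi/2]$. Every $\theta$ occurs, because $W$ contains the segment from $w_0$ to $w_1$. Up to positive factors, the scalarizations are therefore
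\[
\vp_\theta(t)=-t+\min\{0,\sin(t-\theta)\}.
\]
They have negative right derivatives everywhere, so they are strictly decreasing and pseudoconvex. The left derivative at $t$ vanishes for $\theta=t$, so $x_0=0$ solves \eqref{eq:mvi}. On the other hand $\min_\theta(\vp_\theta(0)-\vp_\theta(1))>0$. By separation, $F(0)-\eps(c_0+c_1)\subseteq F(1)+C$ for some $\eps>0$, and $0$ is not a weak minimizer.
\end{example}

\subsection{Cones without a bounded base}\label{sub:base}

\begin{lemma}\label{lem:dec}
Let $C$ not be well-based in $Y_C$, and let $y\in\Int C$ and $A_0>0$. Then $y$ is a finite sum $\sum_ia_iu_i$ with $a_i>0$ and $\sum_ia_i\ge A_0$, where each $u_i$ satisfies $u_i\in\Int C$, $u_i\le y$, and $w(u_i)=w(y)$ for some $w\in W$.
\end{lemma}
\begin{proof}
We may take $e=y$. Then the conditions on $u_i$ say that $u_i$ belongs to $Q=\{u\in\Int C\mid\|u\|_e=1\}$. Suppose $\co Q$ misses the open convex set $A_0^{-1}e-\Int C$. Separation gives $w_*\in W$ with $w_*\ge A_0^{-1}$ on $Q$, which implies \eqref{eq:base}. Hence there is $z\in\co Q$ with $e-A_0z\in\Int C$. This last vector is a positive multiple of an element of $Q$, so $e=A_0z+(e-A_0z)$ is the required sum.
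\end{proof}

The next construction repeatedly subtracts such a vector $u_i$ from the slope, which drives the slope to the boundary of $C$. Just before each subtraction, the slope contains a very large multiple of $u_i$. Thus any functional that is affected by the subtractions also takes large values. Large slopes on short intervals are used in a similar way in \cite[Example 5.5]{Duda}.

\begin{proposition}\label{prop:base}
If $C$ is not well-based in $Y_C$, then $C$ is splittable. If additionally $Y_C$ does not contain $c_0$, then $C$ is exactly splittable.
\end{proposition}
\begin{proof}
Given $v$ and $\eps$, choose $\eta_n\in(0,1)$ with $2\lambda(v)\sum_{n\ge0}\eta_n<\eps$. We describe the two levels below a node $\nu$ of level $2n$ that has not been declared a leaf. Let $y=y_\nu$ and $\eta=\eta_n$. All vectors attached below $\nu$ are to be multiplied by $\lambda(v_\nu)$.

Choose $\theta\in(0,1)$ with $(1-\theta)\|y\|_e\le2^{-n}$. Write $y=\sum_ia_iu_i$ as in Lemma \ref{lem:dec}, with $A=\sum_ia_i$ so large that $\eta A\ge2^{n+2}/m(y)$. Note that $m(y)\le\lambda(y)=1$. Set
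\[
v_i'=\frac{1-\eta}{1-\theta/A}\cdot\frac{a_i}A\,(y-\theta u_i),\qquad v_i''=\eta a_iu_i .
\]
These vectors lie in $\Int C$, and $\sum_iv_i'=(1-\eta)y$, $\sum_iv_i''=\eta y$. Since $\theta/A\le\eta$, we have $\lambda(v_i')\le a_i/A$.

The children of $\nu$ carry the vectors $v_i'+v_i''$. If $\lambda(u_i)>1/(\eta A)$, the $i$th child is a leaf. Otherwise it has two children: a leaf carrying $v_i''$, and a node carrying $v_i'$ at which the construction continues. The sum of $a_i/A$ over the indices of the first kind is at most $\eta\sum_ia_i\lambda(u_i)=\eta$. So the new leaves take a proportion at most $2\eta$ of the mass of $\nu$. Hence the set of all branches has measure greater than $\lambda(v)-\eps$.

We show that every branch is critical. For an index of the second kind $\lambda(v_i'+v_i'')\le2a_i/A$, so the slope of the $i$th child is at least $\eta Au_i/2$. Along a branch, write $z_n=y_{2n}$, and let $u^n$ and $\theta_n$ be the vector and the number used below level $2n$. Then
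\begin{equation}\label{eq:spike}
y_{2n+1}\ge\frac{2^{n+1}}{m(z_n)}\,u^n,\qquad
z_{n+1}=\frac{z_n-\theta_nu^n}{1-\theta_n\lambda(u^n)},\qquad
\lambda(u^n)\le2^{-n-2}.
\end{equation}

Let $w\in W$. If $w(y_{2n+1})\ge1$ infinitely often, the inequality in \eqref{eq:P} holds. Otherwise $w(u^n)\le2^{-n-1}w(z_n)$ for large $n$. Then $w(z_{n+1})\ge(1-2^{-n-1})w(z_n)>0$ for large $n$, and $\liminf w(z_n)>0$. This proves \eqref{eq:P}.

Let $\pi_n=\prod_{k<n}(1-\theta_k\lambda(u^k))\in[\frac12,1]$. By \eqref{eq:spike},
\[
\pi_{n+1}z_{n+1}=\pi_nz_n-\pi_n\theta_nu^n,
\]
so $(\pi_nz_n)$ is decreasing. Choose $w^n\in W$ with $w^n(u^n)=w^n(z_n)$. Then
\[
w^n(\pi_{n+1}z_{n+1})\le(1-\theta_n)\|z_n\|_e\le2^{-n}.
\]
Hence $w^n(z_k)\le2^{1-n}$ for all $k>n$, which proves \eqref{eq:M}.

All finite subsums of $\sum_n\pi_n\theta_nu^n$ lie in the order interval $[0,z_0]$, so they are bounded in $Y_C$. In a Banach space not containing $c_0$, a series with bounded finite subsums converges \cite{BP}. In that case $\pi_nz_n$ converges uniformly on $W$ to a continuous function with infimum $0$. This function vanishes at some $w\in W$, and $w(z_n)\to0$.
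\end{proof}

\subsection{A James theorem for the Radon--Nikod\'ym property}

The successive minimization in the next proof comes from the proof of Simons' inequality \cite{Simons}, in the form given by Oja \cite{Oja}. We carry it out measurably along the paths of a martingale.

\begin{theorem}\label{thm:James}
Let $Z$ be a Banach space without the RNP, and let $p:Z\to\R$ be continuous and sublinear with $p\ge\kappa\|\cdot\|$ for some $\kappa>0$. Then there is a $Z$-valued tree martingale $(N_n)$ with the following property. Almost surely, $\rho=\lim p(N_n)$ exists and is positive, and
\[
\liminf_{n\to\infty}u(N_n)<\rho\quad\text{for every linear functional }u\le p .
\]
The exceptional null set does not depend on $u$.
\end{theorem}
\begin{proof}
Take $(H_n)$ as in \eqref{eq:bush}, and let $Z_0$ be the separable closed subspace spanned by its values. For $z\in Z_0$, the sequence $p(z-H_n)$ is a bounded submartingale. Since $p$ is Lipschitz and $Z_0$ is separable, outside a single Borel null set the limit
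\[
P(z)=\lim_{n\to\infty}p(z-H_n)
\]
exists for all $z\in Z_0$. It is Lipschitz in $z$ and measurable in the sample point. By \eqref{eq:bush}, $P\ge\gamma$ with $\gamma=\kappa\delta/2$.

Fix a sample point outside the null set, and let $K_n$ be the closed convex hull of $\{H_k\mid k\ge n\}$. For $n\ge1$ we choose $G_n\in K_n$ inductively. With $s_n=\sum_{1\le j<n}2^{-j}G_j$, we require
\begin{equation}\label{eq:greedy}
P(s_n+2^{1-n}G_n)<\inf_{z\in K_n}P(s_n+2^{1-n}z)+\gamma4^{-n}.
\end{equation}
The rational convex combinations of the $H_k$, $k\ge n$, are dense in $K_n$. We take for $G_n$ the first of them that satisfies \eqref{eq:greedy}, in a fixed enumeration of the coefficients. Then $G=\sum_{j\ge1}2^{-j}G_j$ is a bounded measurable function with values in $Z_0$. Put $\rho=P(G)\ge\gamma$ and $T_n=2^{n-1}\sum_{j\ge n}2^{-j}G_j$. We have
\[
T_n\in K_n,\qquad T_1=G,\qquad G=s_n+2^{1-n}T_n,\qquad T_{n+1}=2T_n-G_n .
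\]

Suppose that a linear $u\le p$ satisfies $\liminf u(G-H_n)\ge\rho$. Since $u(G-H_n)\le p(G-H_n)\to\rho$, the sequence $u(H_n)$ converges to $r=u(G)-\rho$. Consequently $u(T_n)\to r$, and $u(z)-r\le P(z)$ for all $z\in Z_0$. Comparing with $z=T_n$ in \eqref{eq:greedy}, we obtain
\[
u(s_n+2^{1-n}G_n)-r<\rho+\gamma4^{-n}=u(s_n+2^{1-n}T_n)-r+\gamma4^{-n}.
\]
Thus $u(G_n)<u(T_n)+\gamma2^{-n-1}$, that is, $u(T_{n+1})>u(T_n)-\gamma2^{-n-1}$. Summing over $n\ge1$ gives $r\ge u(G)-\gamma/2$. So $\rho\le\gamma/2$, a contradiction.

Finally set $N_n=\E(G\mid\F_n)-H_n$. Since $\E(G\mid\F_n)\to G$ in norm almost surely, this martingale has the required property.
\end{proof}

\begin{corollary}
A Banach space $Z$ has the RNP if and only if, for every uniformly bounded $Z$-valued martingale $(N_n)$, almost every sample point admits $u\in Z^*$ with $\|u\|\le1$ and $\lim u(N_n)=\lim\|N_n\|$.
\end{corollary}
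\begin{proof}
If $Z$ has the RNP, take a norming functional of $\lim N_n$. Otherwise apply Theorem \ref{thm:James} with $p=\|\cdot\|$.
\end{proof}

\begin{proposition}\label{prop:rnp}
If $C$ is well-based in $Y_C$ and $Y_C$ fails the RNP, then $C$ is splittable.
\end{proposition}
\begin{proof}
Call a $Y_C$-valued tree martingale $(M_n)$ \emph{critical} if $M_n\ge0$ for all $n$ and, almost surely,
\begin{equation}\label{eq:critM}
\forall w\in W:\ \limsup_nw(M_n)>0,\qquad\inf_{w\in W}\limsup_nw(M_n)=0 .
\end{equation}
Let $\mathcal K\subseteq Y_C$ be the set of the initial values $M_0$ of critical martingales. It is stable under positive multiples. It is also convex, as one sees by joining two trees under a new root.

\emph{Step 1: every $y\in\Int C$ lies in the closure of $\mathcal K$.} Otherwise there is $\ell\in Y_C^*$ with $\ell\ge0$ on $\mathcal K$ and $\ell(y)<0$. (If $\mathcal K$ is empty, take $\ell=-\lambda$.) The space $Z=\ker\ell\cap\ker w_*\subseteq Y_C$ fails the RNP. Let
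\[
p(z)=\max_{w\in W}\frac{w(z)}{w(y)} .
\]
For $z\in Z$ we have $p(z)\ge0$ and $p(z)y-z\ge0$. So \eqref{eq:base} gives $\|p(z)y-z\|_e\le Lw_*(y)p(z)$, and hence
\[
\|z\|_e\le\big(Lw_*(y)+\|y\|_e\big)\,p(z).
\]
Let $(N_n)$ and $\rho$ be given by Theorem \ref{thm:James}, and set
\[
M_n=\E(\rho\mid\F_n)\,y-N_n .
\]
As $p(N_n)$ is a bounded submartingale, $p(N_n)\le\E(\rho\mid\F_n)$, so $M_n\ge0$. The first condition in \eqref{eq:critM} follows from Theorem \ref{thm:James} with $u=w/w(y)$.

For the second, choose an $\F_n$-measurable $w^n\in W$ at which the maximum defining $p(N_n)$ is attained. Then $(w^n(M_k))_{k\ge n}$ is a bounded nonnegative martingale. Its limit has expectation
\[
\E\,w^n(M_n)\le\|y\|_e\,\E\big(\rho-p(N_n)\big),
\]
which tends to $0$. Hence $\inf_n\lim_kw^n(M_k)=0$ almost surely. So $M_0\in\mathcal K$. But $\ell(M_0)=\E(\rho)\,\ell(y)<0$, a contradiction.

\emph{Step 2: approximation in $Y$.} Let $v\in\Int C$ and $\eps>0$. Apply Step 1 to $(1-\alpha)v$ with a small $\alpha>0$. This gives a critical martingale with $\delta=m(v-M_0)>0$ and $\lambda(M_0)>\lambda(v)-\eps$. Let $\Prob(\nu)$ be the probability of a node $\nu$ of its tree, and $M_\nu$ the value at $\nu$. For $\nu$ of level $n\ge1$ choose, by density, $x_\nu\in Y$ with
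\[
M_\nu+\tfrac12\delta4^{-n}e\le x_\nu\le M_\nu+\delta4^{-n}e .
\]
At the root put $x_\nu=v$, which satisfies the left inequality with $n=0$. Set $v_\nu=\Prob(\nu)x_\nu\in\Int C$. By the martingale property, the children $\nu'$ of a node $\nu$ of level $n$ satisfy
\[
v_\nu-\sum_{\nu'}v_{\nu'}\ge\tfrac14\Prob(\nu)\,\delta4^{-n}e .
\]
We attach this difference to $\nu$ as an additional leaf. The result is a splitting of $v$ with the same branches as before.

Let $\Lambda=\lim\lambda(M_n)$, which exists almost surely and is positive by \eqref{eq:critM}. The set of branches through $\nu$ has $\mu$-measure $\Prob(\nu)\lambda(M_\nu)$. So on the branches $\mu$ equals $\Lambda\,d\Prob$, with total mass $\lambda(M_0)$. Along almost every branch, the slopes satisfy $\|y_n-M_n/\Lambda\|_e\to0$. By \eqref{eq:critM}, almost every branch is critical.
\end{proof}

\subsection{From splittings to curves}\label{sub:curve}

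A splitting yields a curve that satisfies \eqref{eq:R} and \eqref{eq:L} outside a family of intervals. We fill these intervals with further curves of the same kind, and repeat. To control the points that lie in intervals of every generation, we keep the slopes on the intervals close to $c_0$ or $c_1$. For $0<\eps<1$ let
\[
B_i(\eps)=\{(1-s)c_i+sz\mid0<s\le\eps,\ z\in B\}\subseteq B .
\]
By \eqref{eq:ci}, and since $w_i\le2\lambda$ on $C$,
\begin{equation}\label{eq:Bi}
y\in B_i(\eps)\quad\Rightarrow\quad y\ge(1-\eps)c_i\ \text{ and }\ w_i(y)\le2\eps .
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:pattern}
Let $C$ be splittable, $y\in B$, $i\in\{0,1\}$ and $0<\eps<1$. There are a continuous increasing $h:[0,1]\to Y$ with $h(0)=0$ and $h(1)=y$, and countably many nonoverlapping intervals $[\alpha,\beta]\subseteq[0,1]$, called gaps, with the following properties.
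\begin{enumerate}
\item[(i)] On each gap, $h$ is affine with slope in $B_i(\eps)$.
\item[(ii)] Let $g:[0,1]\to Y$ be increasing and equal to $h$ outside the interiors of the gaps. Then $g$ satisfies \eqref{eq:R} at each $t\in[0,1)$ that lies in no $[\alpha,\beta)$, and \eqref{eq:L} at each $t\in(0,1]$ that lies in no $(\alpha,\beta]$.
\end{enumerate}
If $C$ is exactly splittable, one can require that the infimum in \eqref{eq:L} be attained at these points.
\end{lemma}

\begin{proposition}\label{prop:curve}
If $C$ is splittable, there is a continuous increasing $g:[0,1]\to Y$ that satisfies \eqref{eq:R} at every $t\in[0,1)$ and \eqref{eq:L} at every $t\in(0,1]$. If $C$ is exactly splittable, one can require that the infimum in \eqref{eq:L} always be attained.
\end{proposition}
\begin{proof}
\emph{Construction.} We define continuous increasing curves $g_n$ and countable families $\J_n$ of nonoverlapping closed intervals. Each $J\in\J_n$ has a colour $i\in\{0,1\}$, and $g_n$ is affine on $J$ with slope $y_J\in B_i(2^{-n})$. We start with $g_1(t)=t(c_0+e)/2$ and $\J_1=\{[0,1]\}$, with colour $0$.

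Outside the interiors of the intervals of $\J_n$, put $g_{n+1}=g_n$. Let $J=[a,b]\in\J_n$ have colour $i$. Choose $y'\in B_i(2^{-n-1})$ and $\delta\in(0,\frac12]$ with $\delta y'\le y_J/2$. Then
\[
y''=\frac{y_J-\delta y'}{1-\delta}\in B,\qquad\tfrac12y_J\le y''\le2y_J .
\]
Put $b'=b-\delta|J|$. On the \emph{final interval} $[b',b]$ let $g_{n+1}$ be affine with slope $y'$. This interval enters $\J_{n+1}$ and keeps the colour $i$.

Cut $(a,b']$ into blocks that accumulate only at $a$. Each block is to be no longer than $\delta|J|$ and no longer than its distance from $a$. Let $h$ be given by Lemma \ref{lem:pattern} for $y''$, $1-i$ and $2^{-n-1}$. On a block $[s,s']$ set
\[
g_{n+1}(t)=g_n(a)+(s-a)y''+(s'-s)\,h\Big(\frac{t-s}{s'-s}\Big).
\]
The rescaled gaps of $h$ enter $\J_{n+1}$ with the colour $1-i$.

The curve $g_{n+1}$ is continuous and increasing on $J$, and it agrees with $g_n$ at $a$ and $b$. Its deviation from $g_n$ on $J$ can be made arbitrarily small, by taking first $\delta$ small and then, once $h$ is fixed, the blocks short. We arrange that $\dist(g_{n+1},g_n)\le2^{-n}|J|$ on $J$. Then $g_{n+1}$ is continuous and increasing on $[0,1]$, and $g_n$ converges uniformly to a continuous increasing curve $g$. We have $g=g_n$ outside the interiors of the intervals of $\J_n$, and these intervals have length at most $2^{1-n}$.

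\emph{Proof of \eqref{eq:R}.} Let $t\in[0,1)$, and let $J_1\supseteq J_2\supseteq\dots$ be the intervals $J_n=[a_n,b_n]\in\J_n$ with $a_n\le t<b_n$. Suppose first that this sequence ends with $J_n$. If $t=a_n$, the difference quotients of $g$ from $t$ to the endpoints of the blocks equal $y''\in\Int C$. If $t>a_n$, then Lemma \ref{lem:pattern}(ii) applies on the block $[s,s']$ with $s\le t<s'$.

Now let the sequence be infinite. It is impossible that $J_{n+1}$ is the final interval of $J_n$ for all large $n$, since then $t$ would be their common right endpoint. So the colour changes infinitely often. Hence, for each $i\in\{0,1\}$, there are infinitely many $n$ such that $J_n$ has colour $i$ and $t$ lies in a block $[s,s']$ of $J_n$. For such $n$ we have $s'-t\le\delta|J_n|\le b_n-s'$. By \eqref{eq:Bi}, both $y'$ and $y''$ are at least $c_i/4$. Therefore
\[
g(b_n)-g(t)\ge g(b_n)-g(s')\ge\tfrac14(b_n-s')\,c_i\ge\tfrac18(b_n-t)\,c_i .
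\]
Thus $D^+(w\circ g)(t)\ge\frac18\max\{w(c_0),w(c_1)\}$, which is positive by \eqref{eq:ci}.

\emph{Proof of \eqref{eq:L}.} Let $t\in(0,1]$, and consider now the intervals $J_n$ with $a_n<t\le b_n$. If there is a last one, Lemma \ref{lem:pattern}(ii) applies on its block $[s,s']$ with $s<t\le s'$. Otherwise we claim that, for every $n$,
\[
g(t)-g(a_n)\le4(t-a_n)\,y_{J_n}.
\]
If $t$ lies in a block $[s,s']$, the left side is at most $(s'-a_n)y''$, and $s'-a_n\le2(t-a_n)$. If $t$ lies in the final interval, the left side is at most $|J_n|\,y_{J_n}$, and $|J_n|\le2(t-a_n)$. This proves the claim. Some colour $i$ occurs infinitely often, and \eqref{eq:Bi} gives $D_-(w_i\circ g)(t)=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

To complete the picture, consider the Stampacchia inequality
\begin{equation}\label{eq:svi}\tag{$svi$}
\forall x\in S,\ \exists w\in W:\quad(w\circ f)^\downarrow(x_0,x-x_0)\ge0 .
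\end{equation}
For admissible $f$ it implies \eqref{eq:wmin} by the definition of pseudoconvexity. The converse is \cite[Theorem 3.5]{CRS}, which applies because lower semicontinuous pseudoconvex functions on an interval are semistrictly quasiconvex, see \cite{CHS} or the appendix of \cite{CRS}. Together with Proposition \ref{prop:nec} and Theorem \ref{thm:main}, this gives the following.

\begin{corollary}
For every admissible $f$,
\[
\eqref{eq:svi}\ \Leftrightarrow\ \eqref{eq:wmin}\ \Rightarrow\ \eqref{eq:mvi}\ \Rightarrow\ \eqref{eq:mvi0}\ \Rightarrow\ \eqref{eq:MVI}.
\]
The five conditions are equivalent for all admissible $f$ if and only if $C$ is well-based in $Y_C$ and $Y_C$ has the RNP.
\end{corollary}

For \eqref{eq:MVI} and \eqref{eq:mvi0} the classification covers all cones with nonempty interior in Fr\'echet spaces. For \eqref{eq:mvi} it is complete when $Y_C$ has the RNP. In other spaces the requirement that a multiplier be attained can change the answer, as Example \ref{ex:vector}(4) shows, and we do not claim a classification for \eqref{eq:mvi} there.

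\section{Appendix}

We prove Lemma \ref{lem:pattern}. In a splitting, let $\Omega$ be the set of branches and $\Omega_\nu$ the set of branches through $\nu$. Put
\[
d(\nu)=1-\mu(\Omega_\nu)/\lambda(v_\nu).
\]
This is the proportion of the mass of $\nu$ that ends in leaves. We first discard the exceptional branches, in the spirit of the Lusin--Menchoff theorem on density points.

\begin{lemma}\label{lem:prune}
Let $C$ be (exactly) splittable, $v\in\Int C$ and $0<\eps<\lambda(v)$. There is a splitting of $v$ with $\mu(\Omega)>\lambda(v)-\eps$ in which every branch $(\nu_n)$ is (exactly) critical and satisfies $\liminf_nd(\nu_{2n})=0$.
\end{lemma}
\begin{proof}
By inner regularity, some splitting of $v$ has a compact set $K_0$ of (exactly) critical branches with $\sigma_0=\mu(K_0)-\lambda(v)+\eps>0$. We choose even levels $n_1<n_2<\dots$, compact sets $K_j$ and numbers $\sigma_j>0$ inductively. Let $K_j$ consist of the branches in $K_{j-1}$ whose node $\nu$ of level $n_j$ satisfies
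\[
\mu(K_{j-1}\cap\Omega_\nu)\ge(1-1/j)\,\lambda(v_\nu).
\]
By L\'evy's zero--one law, we can take $n_j$ so large that $\mu(K_{j-1}\setminus K_j)<\sigma_{j-1}/2$. Then choose $\sigma_j\le\sigma_{j-1}/2$ with $\sigma_j\le\lambda(v_\nu)/j$ for all nodes $\nu$ of level $n_j$.

The compact set $K=\bigcap_jK_j$ satisfies $\mu(K_j\setminus K)<\sigma_j$ for all $j\ge0$. Hence $\mu(K)>\lambda(v)-\eps$. Moreover, $\mu(K\cap\Omega_\nu)\ge(1-2/j)\lambda(v_\nu)$ whenever $\nu$ has level $n_j$ and lies on a branch of $K$. Delete the descendants of every node that lies on no branch of $K$. Since $K$ is closed, the remaining branches are exactly those of $K$, and the measure on $K$ is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pattern}]
Choose $\sigma\in(0,\frac12]$ with $v=y-\sigma c_i\in\Int C$, so that $\lambda(v)=1-\sigma$. Take a splitting of $v$ as in Lemma \ref{lem:prune}, with $\mu(\Omega)>\lambda(v)-\eps\sigma/2$. We use numbers $r_n\in(0,\frac12]$ with $\sum_{n\ge0}r_n<\eps\sigma/2$.

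\emph{Step 1: cells.} We define closed intervals called cells. Each cell of level $n$ is attached to a node of level $n$ that is not a leaf. The only cell of level $0$ is $[0,1-\sigma]$. Given a cell $[a,b]$ of level $n$ attached to $\nu$, let
\[
t_j=a+(1-r_n)^j(b-a),\qquad j\ge0 .
\]
The interval $[t_1,t_0]$ is a gap, and we assign it the slope $y_\nu$. For $j\ge1$, cut $[t_{j+1},t_j]$ into one piece for each child $\nu'$ of $\nu$, of relative length $\lambda(v_{\nu'})/\lambda(v_\nu)$. This piece is assigned the slope $y_{\nu'}$. It is a gap if $\nu'$ is a leaf, and otherwise a cell of level $n+1$ attached to $\nu'$.

The cells of level $n$ and the gaps created up to that stage cover $[0,1-\sigma]$, except for a countable set. Their slopes define a measurable function with finitely many values in $B$. Let $h_n$ be its primitive with $h_n(0)=0$, the cell of level $0$ having the slope of the root. The new slopes on $[t_{j+1},t_j]$ have mean $y_\nu$. So $h_{n+1}=h_n$ at all points $t_j$, on $[t_1,t_0]$, and outside the interiors of the cells of level $n$. Moreover, $h_{n+1}-h_n$ takes its values in $r_n$ times the convex hull of $0$ and the finitely many vectors $y_{\nu'}-y_\nu$, with $\nu$ of level $n$. We can therefore choose $r_n$ so small that $\dist(h_{n+1},h_n)\le2^{-n}$. The limit $h_\infty$ is continuous and increasing, it is affine with slope in $B$ on each gap, and $h_\infty(1-\sigma)=v$.

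Let $\Gamma$ be the union of the gaps. In an interval $[t_{j+1},t_j]$ as above with $j\ge1$, the points that belong to cells of all levels have relative measure $(1-d(\nu))\prod_{l>n}(1-r_l)$. So the relative measure of $\Gamma$ in this interval is at most
\[
\bar d(\nu)=d(\nu)+\sum_{l>n}r_l .
\]
In the same way, $0<|\Gamma|\le\lambda(v)-\mu(\Omega)+\sum_lr_l<\eps\sigma$.

\emph{Step 2: stretching the gaps.} Let $k=\sigma/|\Gamma|>1/\eps$ and $\psi(t)=t+k\,|\Gamma\cap[0,t]|$. Then $\psi$ is an increasing bi-Lipschitz map of $[0,1-\sigma]$ onto $[0,1]$. Define
\[
h(\psi(t))=h_\infty(t)+k\,|\Gamma\cap[0,t]|\,c_i ,
\]
and take as gaps of $h$ the images under $\psi$ of the gaps of Step 1. The curve $h$ is continuous and increasing, and $h(1)=v+\sigma c_i=y$. Its slope on a gap has the form $(z+kc_i)/(1+k)$ with $z\in B$. This proves (i).

\emph{Step 3: Dini derivatives.} Let $g$ be as in (ii) and $G=g\circ\psi$. Corresponding difference quotients of $w\circ g$ and $w\circ G$ are nonnegative and differ by a factor in $[1,1+k]$. So it suffices to prove the assertions for $G$ and the gaps of Step 1. In a cell $[a,b]$ attached to $\nu$, none of the points $a$, $t_j$ is interior to a gap. Hence, for $j\ge1$,
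\begin{gather}
G(t_{j-1})-G(t_j)\ge(t_{j-1}-t_j)\,y_\nu,\label{eq:low}\\
(t_j-a)\,y_\nu\le G(t_j)-G(a)\le(t_j-a)\big(y_\nu+k\,\bar d(\nu)\,c_i\big).\label{eq:up}
\end{gather}

Let $t\in[0,1-\sigma)$ lie in no half-open gap $[\alpha,\beta)$. If $t$ is the left endpoint of a cell, \eqref{eq:R} follows from the left inequality in \eqref{eq:up}. Otherwise there are nested cells of all levels, in each of which $t_{j+1}\le t<t_j$ for some $j\ge1$. Their lengths tend to $0$, and their nodes form a branch with slopes $y_n$. Since $t_j-t_{j+1}\le t_{j-1}-t_j$, monotonicity and \eqref{eq:low} give, at level $n$,
\[
G(t_{j-1})-G(t)\ge\tfrac12(t_{j-1}-t)\,y_n .
\]
So \eqref{eq:R} follows from \eqref{eq:P}.

Let $t\in(0,1-\sigma]$ lie in no half-open gap $(\alpha,\beta]$. Then there are nested cells $[a,b]$ of all levels, in each of which $t_{j+1}<t\le t_j$ for some $j\ge1$. Their nodes form a branch $(\nu_n)$ with slopes $y_n$. Since $t_j-a\le2(t-a)$, monotonicity and \eqref{eq:up} give, at level $n$,
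\[
G(t)-G(a)\le2(t-a)\big(y_n+k\,\bar d(\nu_n)\,c_i\big).
\]
By Lemma \ref{lem:prune}, $\bar d(\nu_n)\to0$ along a sequence of even levels. Therefore
\[
\forall w\in W:\quad0\le D_-(w\circ G)(t)\le2\limsup_nw(y_{2n}).
\]
So \eqref{eq:L} follows from \eqref{eq:M}, and the infimum is attained if the branch is exactly critical.
\end{proof}

\end{document}
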